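# HFI: A Hierarchical Front Index for Exact Planar Nearest Neighbor Search with Optimally Few Distance Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indexes such as HNSW and HENN learn about a query in only one way: they ask which of two data points is closer to it. We study when an index of this kind can be both fast and correct on *every* query.

We introduce the Hierarchical Front Index (HFI). For any $n$ points in the Euclidean plane with spread $\Delta$, it has size $O(n\log\Delta)$ and deterministically returns the exact nearest neighbor of every query in $O(\log\Delta)$ time, using only distance comparisons. For polynomial spread this is $O(\log n)$, the query time of classical point location, which reads the query's coordinates. A variant that uses only greedy graph searches, started from several entry points, is also exact and takes time polylogarithmic in $n$ and $\Delta$.

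Neither the dependence on the spread nor the restriction to the plane can be dropped. In the plane, the worst-case number of comparisons is $\Theta(\min\{n,\log\Delta\})$ for all $\Delta\ge n$. In three dimensions, there are sets with spread at most $n$ and high-precision coordinates on which every comparison-based index needs $\Omega(n/k)$ comparisons to return even one of the $k\le n/4$ nearest points.

## 1 Introduction

Nearest neighbor search asks for the point of a dataset $X$ that is closest to a query $q$. Widely used indexes, including HNSW [2] and DiskANN [3], store a graph on $X$ and explore it by greedy or beam search. These procedures are *comparison-based*: each decision depends only on the order of the distances from $q$ to the data points seen so far.

Dehghankar and Asudeh [1] sought a hierarchical index of this kind with polylogarithmic worst-case query time on arbitrary data. Their structure, HENN, uses $\varepsilon$-nets of ring ranges as its layers. Its query time is $O(\log^2 n)$ times the dimension, the degree of the layer graphs, and a *recall bound*, which measures the rank of the point where greedy search stops. Whether the last two quantities can both be small on every dataset is left unresolved.

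Other guarantees relax the problem. They approximate the nearest distance [4–7], require the query to be a data point [8], or assume that the ranks are regular [12, 13]. Related work is discussed further in Appendix A.

Exact search is difficult already in the plane. Place $n-1$ points on a circle and one at its center. Greedy search that reaches the center must inspect all the other points to be safe, because each can be the only one that is closer to the query. Voronoi point location [9] avoids this by testing the query against auxiliary lines. A comparison-based index can test only bisectors of data points.

We show that in the plane the bisectors suffice.

- **An optimal planar index.** HFI answers every planar query exactly in $O(\log\Delta)$ time and has size $O(n\log\Delta)$, where $\Delta$ is the ratio of the largest to the smallest distance in $X$ (Theorem 5). Coordinates may be arbitrary real numbers, and no distribution is assumed.
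- **A graph version.** In the plane, greedy searches in nested layers, started from several entry points, are exact with $O(\log^2\Delta\log^2 n)$ distance evaluations (Theorem 6).
- **Lower bounds.** The dependence on $\Delta$ is optimal. From dimension three on, bounded spread no longer helps: in the worst case, no comparison-based index beats scanning a random sample by more than a constant factor (Theorems 7 and 8).

The main geometric step is Lemma 3. Seen from a distant query, the relevant points of a cluster form a nearly flat sequence. Distances along this sequence need not be unimodal, so binary search fails. However, a point that belongs to a wide Delaunay triangle is a valid pivot at scales below that width.

### 1.1 Paper Organization

Section 2 gives the model, the index and the query algorithm. Section 3 analyzes them, and Section 4 states the lower bounds. Section 5 discusses advantages and limitations. The Appendix contains related work and the proofs.

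## 2 Hierarchical Front Index (HFI)

**Data Model.** Let $X\subset\mathbb R^2$ have $n\ge2$ points, and write $|ab|$ for Euclidean distance. We scale $X$ so that its smallest distance is $1$ and its diameter is at most $\Delta\ge2$.

**Problem setting.** An index may preprocess $X$ arbitrarily. It is **comparison-based** if it accesses $q$ only by comparing $|qa|$ with $|qb|$ for $a,b\in X$. Such a comparison *touches* $a$ and $b$.

HFI resolves ties in favor of the lexicographically larger point. The answers are then those for the query $q+(\eta,\eta^2)$ with a sufficiently small $\eta>0$, whose nearest neighbor is also a nearest neighbor of $q$. We therefore assume that all distances from $q$ are distinct.

### 2.1 HFI Construction

The index has three parts. Net layers find an approximate neighbor, ring tests find the scale at which it can be improved, and fronts finish the search.

**Net layers.** This part is a navigating net [5]. Let $\mathcal L_0=X$, and let $\mathcal L_i$ be a maximal subset of $\mathcal L_{i-1}$ with pairwise distances at least $2^i$. Stop at a singleton $\mathcal L_H$, where $H=O(\log\Delta)$. Link each point of $\mathcal L_{i+1}$ to the $O(1)$ points of $\mathcal L_i$ within distance $8\cdot2^i$, including itself.

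**Ring tests.** For each $p\in X$, take $p$ as the origin. Divide the plane into 400 equal cones, of half-angle $\gamma=\pi/400$, and into rings $\{y:\rho\le|y|<1.01\rho\}$ with $\rho=1.01^j$, $j\ge0$. A **piece** of radius $\rho$ is a nonempty intersection of $X$ with one cone and that ring.

For a piece $Z$, rotate the axis of its cone onto the positive first axis, and put $y'=y/|y|^2$. Consider the vertices of $\operatorname{conv}\{y':y\in Z\}$ that maximize $w\cdot y'$ for some $w\ne0$ with $|w_1|\le w_2$. They form a chain on the upper hull, and its edges have slopes in $[-1,1]$. List them as $y_1',y_2',\dots$ by decreasing first coordinate.

Store the pair $(p,y_1)$ and, if $y_2$ exists, the pair $(y_1,y_2)$. Repeat with the second axis reversed. A stored pair $(a,b)$ **fires** if $|qb|<|qa|$. A piece fires if one of its at most four pairs does.

**Definition 1 (Front).** Let $Y\subseteq X$ be nonempty and lie in the disk of radius $s$ about the origin of an orthonormal coordinate system. Put
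$$\Omega=\{q:\ q_2\ge100s,\ |q_1|\le q_2/10\}.$$
The **front** $C$ consists of the points of $Y$ that are nearest in $Y$ to some point of $\Omega$. We call them *sites*.

For every ring radius $\rho\le\Delta$, take the square grid whose side $s$ is the power of two in $(\rho/4000,\rho/2000]$. For each nonempty square, store 32 fronts of its points, with the origin at its center and equally spaced directions for the second axis. Each pair $(p,\rho)$ points to the $O(1)$ fronts whose squares meet the disk of radius $3\rho$ about $p$.

**The chord tree of a front.** Write a site as $y=(u_y,v_y)$. The bisector of two sites meets the convex set $\Omega$ and passes through their midpoint. Since $(q_2/10+s)/(q_2-s)<1/8$ on $\Omega$,
$$|v_y-v_z|\le |u_y-u_z|/8\qquad(y,z\in C).\tag{1}$$
Thus the sites are ordered from left to right, and their abscissas differ by more than $1/2$.

Let $V(b)$ be the closed Voronoi cell of $b$ with respect to $C$, and put
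$$\operatorname{top}(b)=\sup\{c_2:c\in V(b)\}\in[100s,\infty].$$
The leftmost and rightmost sites have infinite top. They form the root **chord**.

A site is *inside* a chord $(l,r)$ if it lies strictly between $l$ and $r$. If there is such a site, choose one with the largest top as the **apex** $b$, and recurse on the child chords $(l,b)$ and $(b,r)$. By construction, both endpoints of a chord have top at least that of every site inside it.

The *width* of $e=(l,r)$ is $|e|=u_r-u_l$. If $b$ is the apex of $e$, put $\operatorname{span}(b)=|e|$.

**Definition 2 (Spines and tasks).** The **spine** of a chord $e$ is the path $e=e_0,e_1,\dots,e_m$ of its descendants of width at least $3|e|/4$. For $1\le t\le m$, let $g_t$ be the sibling of $e_t$. A **task** is one of the following.

- A chord $e$. It contains the sites inside $e$. Its *envelope* is $e$, and its *size* is $|e|$.
- A **run** $(e,i,j)$, with $1\le i\le j\le m$. It contains the sites inside $e_{i-1}$ that are not inside $e_j$. Its envelope is $e_{i-1}$, and its size is $2\sum_{t=i}^j|g_t|$.

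### 2.2 Query Answering Using HFI

To *record* a point means to compare it with the best point recorded so far and keep the closer one.

**Algorithm 1 (Query).**

1. Start in $\mathcal L_H$. Descend to $\mathcal L_0$, always moving to the closest linked point. Record the final point $p$.
2. Evaluate all ring tests of $p$. Let $\rho^*$ be the largest radius of a piece that fires, or $0$ if none does.
3. The *candidate radii* are $\rho^*$, if it is positive, and, for each cone, the smallest radius greater than $\rho^*$ of a piece in that cone, if there is one.
4. For every candidate $\rho$, run Algorithm 2 on the fronts of $(p,\rho)$.
5. Return the best recorded point.

**Testing a spine chord.** Let $e_k=(l,r)$ lie on the spine of $e$. Among $g_1,\dots,g_k$, let $g^-=(l^-,l)$ be the last one on the left of the spine, and let $g^+=(r,r^+)$ be the last one on the right. Either may be absent.

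The operation $\mathsf{Test}(k)$ records $l^-,l,r,r^+$. It returns **out** if $|ql^-|<|ql|$ or $|qr^+|<|qr|$, and **in** otherwise. Absent objects are ignored.

**Splitting a task.** A task is replaced according to the following rules. Replacements that contain no sites are dropped.

- *A chord $e$.* Perform $\mathsf{Test}(m)$.
  - On **out**, produce the run $(e,1,m)$.
  - On **in**, record the apex of $e_m$, and produce $g^-$, $g^+$ and the children of $e_m$.
- *A run $(e,i,j)$.* Choose $k\in[i,j]$ so that $\sum_{i\le t<k}|g_t|$ and $\sum_{k<t\le j}|g_t|$ are both at most $\frac12\sum_{t=i}^j|g_t|$. Perform $\mathsf{Test}(k-1)$.
  - On **out**, produce $(e,i,k-1)$.
  - On **in**, record the apex of $e_{k-1}$. Produce $g_k$, the run $(e,k+1,j)$, and those of $g^-,g^+$ whose index is at least $i$.

**Algorithm 2 (Front search).** Record the two extreme sites, and start with the root chord as the only task. While tasks remain, perform a round:

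1. Split every task.
2. While there are at least three tasks, let $r$ be the right endpoint of the leftmost envelope and $l$ the left endpoint of the rightmost envelope. If $|qr|<|ql|$, discard the rightmost task. Otherwise discard the leftmost task.

## 3 Theoretical Analysis

### 3.1 Correctness and Running Time

The first two lemmas reduce the problem to a constant number of fronts. In both, $x$ is the nearest neighbor of $q$ in $X$.

**Lemma 1.** The point $p$ found in Step 1 of Algorithm 1 satisfies $|qp|\le5|qx|$.

*Proof.* This is the standard net argument. See Appendix B.1.

Comparisons do not reveal the value of $|qp|$. The ring tests nevertheless identify a usable scale.

**Lemma 2.** If $p\ne x$, then some candidate radius $\rho$ satisfies $|px|/3\le\rho\le2|qp|$.

*Proof.* See Appendix B.2.

The next lemma tells us which sites of a front can serve as pivots.

**Lemma 3 (Pivot lemma).** Let $C$ be a front, let $q\in\Omega$, and let $x$ be the site nearest to $q$. Let $a,b$ be sites with $b$ strictly between $a$ and $x$. Then $|qb|<|qa|$ if either

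1. $\operatorname{top}(b)\ge\operatorname{top}(x)$, or
2. $|u_a-u_x|\le\operatorname{span}(b)/3$.

*Proof.* See Appendix B.3.

The first condition gives the following.

**Corollary 1.** In the setting of Lemma 3, suppose that $x$ is inside a chord $(l,r)$. Then $l$ is closer to $q$ than every site to its left, and $r$ is closer than every site to its right.

**Lemma 4.** Algorithm 2 takes $O(\log\Delta)$ time on every query. If $q\in\Omega$, it records the point of $Y$ nearest to $q$.

*Proof.* See Appendix B.4.

**Theorem 5.** For every set of $n$ points in the Euclidean plane with spread at most $\Delta$, HFI has size $O(n\log\Delta)$. It is deterministic and comparison-based, and it returns an exact nearest neighbor of every $q\in\mathbb R^2$ in $O(\log\Delta)$ time.

*Proof.* See Appendix B.5.

### 3.2 Preprocessing and Indexing

The net layers, ring tests and front pointers take $O(\log\Delta)$ words per point.

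Within a front, a chord can become a task only if it is the root or a child of a spine chord that lies off that spine. The spines of these chords are disjoint. The runs that can arise from a spine $e_0,\dots,e_m$ form a binary tree with at most $m$ nodes. All tasks and their splitting rules therefore fit in $O(|C|)$ words. Each point belongs to $O(\log\Delta)$ fronts, which gives the size in Theorem 5.

Construction needs only nets, planar convex hulls and Voronoi diagrams. It takes time polynomial in $n$ and $\log\Delta$ on a real RAM.

### 3.3 A Variant with Greedy Search Only

Lemma 3 also yields layers in the style of HENN. For a front and $j\ge0$, let $\Lambda_j$ consist of the two extreme sites and all sites of span at least $2^j$. Then $\Lambda_0=C$, and only the extreme sites remain after $O(\log\Delta)$ layers.

In layer $j$, divide the $u$-axis into windows of length $2^j/3$. Within each window, join two sites of $\Lambda_j$ if their positions in its left-to-right order differ by $1,2,4,\dots$.

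The *entry points* of $b\in\Lambda_{j+1}$ are $b$ itself and the first and last sites of $\Lambda_j$ in each window within distance $2^{j+1}$ of $u_b$. There are $O(1)$ of them. Start at the closer extreme site. To descend one layer, run greedy search from each entry point for at most $\lceil\log_2n\rceil+1$ hops, and keep the closest result.

**Theorem 6.** Let $X$ be planar with spread at most $\Delta$. After Step 1 of Algorithm 1, apply this descent to the fronts of $(p,\rho)$ for all $\rho$, and return the closest point found. The answer is exact for every query. It costs $O(\log^2\Delta\log^2n)$ distance evaluations, and the graphs have $O(n\log^2\Delta\log n)$ edges.

*Proof.* See Appendix B.6.

## 4 Lower Bounds

A possibly randomized index has **rank guarantee $k$** if, for every query, it returns one of the $k$ nearest points with probability at least $1/2$. The following bounds allow unlimited preprocessing and space.

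**Theorem 7.** For $1\le m<n$, there are $n$ planar points with spread $n2^{O(m)}$ on which every comparison-based index with rank guarantee $\lfloor n/(m+1)\rfloor$ touches at least $m/2-1$ points in the worst case.

Moreover, for $\Delta\ge n$, exact search in planar $n$-point sets of spread at most $\Delta$ has worst-case comparison complexity $\Theta(\min\{n,\log\Delta\})$.

**Theorem 8.** For $d\ge3$ and $1\le k\le n$, there are $n$ points in $\mathbb R^d$ with spread at most $n$ on which every comparison-based index with rank guarantee $k$ touches at least $\lfloor n/k\rfloor/2-1$ points in the worst case.

*Proof.* Both theorems are proved in Appendix B.7.

**Note:** Theorem 8 is tight up to constants, since the closest of $\lceil n/k\rceil$ independent uniform samples has rank guarantee $k$. Both theorems apply to greedy and beam search with any layers and any graphs on the data points. In particular, no choice of these gives HENN polylogarithmic time and a polylogarithmic rank guarantee on all datasets.

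## 5 Advantages and Limitations

HFI is exact and deterministic, so its guarantee also holds for adaptively chosen queries. It depends on the spread and not on the precision of the coordinates. Nearly collinear and nearly cocircular inputs cost nothing extra.

The positive results are restricted to the Euclidean plane. The constants are large, we report no experiments, and we do not claim that the space is optimal.

Theorem 6 uses several entry points. We do not settle whether a single greedy descent, as in HENN, can be exact in polylogarithmic time on all planar sets of polynomial spread.

The example for Theorem 8 uses high-precision coordinates and distant queries. The lower bounds do not cover indexes that read coordinates, compute with distance values, or compare against points outside $X$.

## 6 Conclusion

In the plane, distance comparisons support exact nearest neighbor search in the optimal worst-case time $\Theta(\min\{n,\log\Delta\})$, for $\Delta\ge n$. In three dimensions, linear spread already allows inputs that force linear time. Among Euclidean datasets restricted only by polynomial spread, the plane is therefore the highest dimension in which a comparison-based index can be exact and polylogarithmic in the worst case.

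# Appendix

## A Related Work

**Graph indexes.** Indyk and Xu [4] give hard instances for particular indexes, including HNSW. Our lower bounds cover all comparison-based indexes. The positive results in [4–7] concern approximate distances, and [7] removes the spread from the bounds. An approximate neighbor can have rank linear in $n$. The search in [8] finds targets that belong to the dataset.

**Exact planar search.** Kirkpatrick [9] achieves $O(\log n)$ time and linear space using the query's coordinates. The Delaunay hierarchy [10] also uses coordinate predicates. The full Delaunay hierarchy [11] can be searched by distance comparisons, but a vertex of high degree makes this slow. To our knowledge, no comparison-based index was known to have polylogarithmic worst-case time on all planar sets of polynomial spread.

**Comparison queries.** The bounds in [12, 13] depend on disorder or expansion parameters, which can be polynomially large for planar sets of polynomial spread. Jamieson and Nowak [14] recover an entire distance ranking with few comparisons on average and give a linear worst-case lower bound for that task. Inference arguments [15, 16] give small comparison counts in higher dimensions when coordinates have bounded bit length. Bounded spread is a weaker assumption, as Theorem 8 illustrates.

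**Ideas used here.** The cone argument in Lemma 2 goes back to Yao [17]. Describing a Voronoi cell by inversion and searching by weighted medians are classical. The chord tree is a Cartesian tree [18]. Our lower bounds adapt an idea from the three-dimensional halfspace example of Kane et al. [15]: separated scales fix every comparison that avoids one hidden point.

## B Proofs

### B.1 Proof of Lemma 1

Let $r=|qx|$, and let $p_i$ be the point chosen in $\mathcal L_i$. There is a point $z_i\in\mathcal L_i$ with $|xz_i|<2^{i+1}$, and we may take $z_0=x$.

We claim that $|qp_i|\le r+2^{i+1}$ whenever $i=H$ or $2^i\ge r$. This is immediate for $i=H$. If $2^i\ge r$ and the claim holds for $i+1$, then
$$|p_{i+1}z_i|\le 2r+2^{i+2}+2^{i+1}\le8\cdot2^i.$$
Thus $z_i$ is examined, which proves the claim for $i$.

The distance never increases during the descent. If $r\le1$, then $z_0=x$ is examined. If $r>2^H$, then $|qp|\le3r$. Otherwise the smallest $i$ with $2^i\ge r$ gives $|qp|\le5r$. ∎

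### B.2 Proof of Lemma 2

Take $p$ as the origin. When discussing a piece, use the coordinates of its cone.

**Step 1: if a piece of radius $\rho$ fires, then $\rho<2|q|$.** If $(a,b)$ fires, then
$$|q|\ \ge\ q\cdot\frac{b-a}{|b-a|}\ >\ \frac{a+b}{2}\cdot\frac{b-a}{|b-a|}.\tag{2}$$
For $(p,y_1)$, the right side is $|y_1|/2\ge\rho/2$.

For $(y_1,y_2)$, view the points as complex numbers. Then
$$y_2-y_1=y_1y_2\,\overline{(y_1'-y_2')}.$$
The argument of $y_1'-y_2'$ lies in $[-\pi/4,\pi/4]$. Hence $y_2-y_1$ makes an angle of at most $\pi/4+3\gamma<\pi/3$ with each of $y_1$ and $y_2$. The right side of (2) is again at least $\rho/2$.

Now let $Z$ be the piece containing $x$, and let $\rho_Z$ be its radius. Since $x$ is closer to $q$ than $p$ is, we have $q\cdot x>0$ and $|x|<2|q|$.

**Step 2: if $|q_1|\le|q_2|$, then $Z$ fires.** By symmetry, assume $q_2>0$. Put $h(y)=1-2q\cdot y'$, so that
$$|qy|^2-|qp|^2=|y|^2h(y).$$
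We have $h(x)<0$, and the minimum of $h$ over $Z$ is attained on the chain. Thus $h(y_j)<0$ for some $j$.

If $h(y_1)<0$, then $(p,y_1)$ fires. If $h(y_1)>0>h(y_2)$, then $(y_1,y_2)$ fires. It remains to consider $h(y_1),h(y_2)>0$ and $j\ge3$.

Let $\delta$ be the horizontal distance between $y_1'$ and $y_2'$, and let $D$ be that between $y_2'$ and $y_j'$. Both are at most the diameter of the inverted piece, which is at most $(0.01+2\gamma)/\rho_Z<0.03/\rho_Z$.

The upper hull is concave and $q_2>0$, so $h$ is convex along the chain as a function of the first coordinate. Therefore
$$\frac{h(y_1)-h(y_2)}{\delta}\ge\frac{h(y_2)-h(y_j)}D>\frac{h(y_2)}D .$$
This gives $h(y_1)>(1+33\rho_Z\delta)\,h(y_2)$. On the other hand, $|y_1'-y_2'|\le\sqrt2\,\delta$, so
$$\frac{|y_2|^2}{|y_1|^2}=\frac{|y_1'|^2}{|y_2'|^2}\le(1+2\rho_Z\delta)^2\le1+5\rho_Z\delta.$$
Hence $|y_2|^2h(y_2)<|y_1|^2h(y_1)$, and $(y_1,y_2)$ fires.

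**Step 3: choosing the candidate.** If $\rho^*\ge\rho_Z$, then $\rho^*$ works by Step 1.

Otherwise $Z$ does not fire. Step 2 and $q\cdot x>0$ then imply $q_1>|q_2|$. Every point $y$ of the cone of $Z$ makes an angle less than $\pi/3$ with $q$. It is therefore closer to $q$ than $p$ is whenever $0<|y|\le|q|$. In particular, every piece of this cone with $1.01\rho\le|x|/2$ fires.

The candidate $\rho$ of this cone satisfies $\rho\le\rho_Z<2|q|$. Its piece does not fire, so $1.01\rho>|x|/2$, and hence $\rho\ge|x|/3$. ∎

### B.3 Proof of Lemma 3

**Case 1: $\operatorname{top}(b)\ge q_2$.** This includes condition 1, because $q\in V(x)$.

The cell $V(b)$ is convex and contains $b$, so it contains a point $c$ with $c_2=q_2$. For every site $y$,
$$\begin{aligned}|qy|^2-|qb|^2&=|cy|^2-|cb|^2-2(q_1-c_1)(u_y-u_b)\\&\ge-2(q_1-c_1)(u_y-u_b).\end{aligned}$$
The left side is negative for $y=x$, so $(q_1-c_1)(u_x-u_b)>0$. Since $a$ is on the other side of $b$, the right side is positive for $y=a$.

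**Case 2: $\operatorname{top}(b)<q_2$.** Here condition 2 holds. Let $b$ be the apex of $(l,r)$.

*An empty circle.* Consider the horizontal line at height $\operatorname{top}(b)$. The Voronoi cells cover it by closed intervals, which occur in the order of the abscissas of their sites. Both $V(l)$ and $V(r)$ meet the line.

Each site inside $(l,r)$ has top at most $\operatorname{top}(b)$. By (1), no bisector is horizontal, so the cell of such a site meets the line in at most one point. It follows that $V(l)$, $V(b)$ and $V(r)$ share a point $c$ of the line. The circle with center $c$ through $l,b,r$ has no site in its interior.

Let $R$ be its radius. We have $c_2\ge100s$ and $R\ge c_2-s$. Since $c$ lies on a bisector, (1) gives $|c_1|\le s+(c_2+s)/8$. Thus $|u-c_1|\le R/\sqrt2$ for all $u\in[-s,s]$.

The lower arc of the circle above $[-s,s]$ therefore consists of points
$$\Gamma(t)=(c_1+R\sin t,\ c_2-R\cos t)\qquad\text{with }|t|\le\pi/4.$$
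It passes through $b$ and has slope at most $1$ in absolute value, so its height is at most $3s<q_2$. Every site lies on or below this arc.

For a site $y$, let $\Gamma(t_y)$ be the point of the arc with abscissa $u_y$. Put $\varphi(t)=|q\,\Gamma(t)|^2$. Moving $y$ up to the arc does not increase its distance to $q$. Hence
$$\varphi(t_y)\le|qy|^2,\qquad\text{with equality for }y\in\{l,b,r\}.$$

*The contradiction.* Suppose that $|qa|<|qb|$. Then $\varphi(t_b)$ exceeds both $\varphi(t_a)$ and $\varphi(t_x)$. So $\varphi$ has a local maximum $t_0$ strictly between $t_a$ and $t_x$.

Squared distance along a circle is a constant plus a sinusoid. Consequently $\varphi(t)=\alpha+\beta\cos(t-t_0)$ with $\beta>0$. For $z\in\{l,r\}$, the fact that $x$ is nearest gives
$$\varphi(t_z)=|qz|^2\ge|qx|^2\ge\varphi(t_x).$$
Therefore $|t_z-t_0|\le|t_x-t_0|\le|t_x-t_a|$, and so $|t_r-t_l|\le2|t_x-t_a|$.

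On the arc, $R/\sqrt2\le du/dt\le R$. We obtain
$$\operatorname{span}(b)=u_r-u_l\le2\sqrt2\,|u_x-u_a|<3|u_x-u_a|,$$
contrary to condition 2. ∎

### B.4 Proof of Lemma 4

**Running time.** A split produces at most four tasks. Their envelopes have disjoint interiors and lie within the old envelope. Thus all current envelopes have disjoint interiors, and Step 2 of Algorithm 2 is well defined. Each round starts with at most two tasks and takes constant time.

The siblings along the spine of $e$ have total width at most $|e|/4$, and the children of $e_m$ have width less than $3|e|/4$. Hence a chord produces tasks of at most $3/4$ of its size. A run produces tasks of at most half of its size.

The initial size is at most $\Delta$, and every task has size at least $1/2$. There are therefore $O(\log\Delta)$ rounds, whatever the comparisons return.

**Correctness of a test.** Let $q\in\Omega$. Its nearest point $x$ in $Y$ is a site. Suppose that $x$ is inside $e$ and is not recorded by $\mathsf{Test}(k)$.

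If the result is **out**, Corollary 1 shows that $x$ is not inside $e_k$.

If the result is **in**, we claim that $x$ is inside $g^-$, $e_k$ or $g^+$. Otherwise, by symmetry, $g^-$ exists and $x$ lies to the left of $l^-$. Then $l^-$ is inside $e$ and is an endpoint of a spine chord. It is therefore the apex of an earlier spine chord, and
$$|u_l-u_x|\le|e|/4\le\operatorname{span}(l^-)/3.$$
Lemma 3, with $a=l$ and $b=l^-$, gives $|ql^-|<|ql|$. The result would have been **out**.

**Correctness of a round.** Suppose that $x$ is never recorded. We show that it always belongs to a current task. It belongs to the root task initially.

If $x$ belongs to a chord task, the two conclusions about $\mathsf{Test}(m)$ put it in one of the replacements.

Suppose that $x$ belongs to $(e,i,j)$. On **out**, it is inside $e_{i-1}$ but not inside $e_{k-1}$, so it belongs to $(e,i,k-1)$. On **in**, there are two possibilities.

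- It is inside $g^-$ or $g^+$. That sibling has index at least $i$, since earlier siblings lie outside $e_{i-1}$.
- It is inside $e_{k-1}$. It is not the recorded apex, so it belongs to $g_k$ or to $(e,k+1,j)$.

Finally, in Step 2 a third envelope lies between the two extreme ones, so $u_r<u_l$. By Corollary 1, if $x$ is inside the leftmost envelope then $|qr|<|ql|$. If it is inside the rightmost envelope then $|ql|<|qr|$. Its task is never discarded.

This contradicts termination. ∎

### B.5 Proof of Theorem 5

Steps 1–3 of Algorithm 1 take $O(\log\Delta)$ time. There are at most 401 candidates, each with $O(1)$ fronts. Lemma 4 gives the total running time, and Section 3.2 gives the size.

If $p=x$, the answer is correct. Otherwise take the candidate $\rho$ from Lemma 2. Since $|px|\le3\rho$, all 32 fronts of the square containing $x$ are searched. Let $o$ be the center of this square and $s\le\rho/2000$ its side. By Lemmas 1 and 2,
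$$|qo|\ge|qx|-s\ge\rho/10-s\ge199s.$$
One of the 32 directions is within angle $\pi/32$ of $q-o$, and $\tan(\pi/32)<1/10$. Thus $q$ lies in the region $\Omega$ of that front. By Lemma 4, $x$ is recorded. ∎

### B.6 Proof of Theorem 6

A query visits $O(\log\Delta)$ fronts, each with $O(\log\Delta)$ layers. Each layer uses $O(1)$ searches, with $O(\log n)$ hops and degree $O(\log n)$. Each point lies in $O(\log^2\Delta)$ layers. This proves the cost and size bounds.

By Appendix B.5, it suffices to prove correctness on a front with $q\in\Omega$. Let $x$ be its nearest site. We show by downward induction that the descent finds the nearest site of every layer. Let $b$ be the nearest site of $\Lambda_{j+1}$. If $b=x$, there is nothing to prove.

Each layer is closed under taking the apexes of ancestor chords. Consecutive sites of a layer therefore form a chord. Thus $x$ is inside such a chord $e$ of $\Lambda_{j+1}$. Its width is less than $2^{j+1}$, because its apex is absent from that layer. By Corollary 1, $b$ is an endpoint of $e$. Hence every window of layer $j$ that meets $e$ supplies entry points.

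In the window containing $x$, Lemma 3(2) shows that the distances of the sites of $\Lambda_j$ decrease toward $x$ from both sides. They form a strictly unimodal sequence.

Suppose that its minimum is $D$ positions from the current site, with $2^t\le D<2^{t+1}$. Greedy search moves $2^t$ or $2^{t+1}$ positions in that direction and ends fewer than $2^t$ positions from the minimum. It therefore reaches the minimum within the hop limit.

If $x\in\Lambda_j$, this search finds $x$. Otherwise, by Corollary 1, the nearest site of $\Lambda_j$ is one of the two consecutive sites enclosing $x$. If they share a window, the same search finds the closer one. If they do not, both are entry points. ∎

### B.7 Proofs of Theorems 7 and 8

**A hidden block.** Suppose that $X$ has a fixed order, disjoint blocks $B_1,\dots,B_m$ of at least $k$ points each, and queries $q^1,\dots,q^m$ with the following property:

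> In order of distance from $q^i$, the block $B_i$ comes first, and all other points follow in the fixed order.

Fix the random choices of an algorithm that touches at most $T<m$ points, and answer its comparisons according to the fixed order. If it never touches $B_i$, this is also its execution on $q^i$. It then succeeds on $q^i$ only if its output lies in $B_i$.

The algorithm therefore succeeds on at most $T+1$ of the $m$ queries. Averaging over its random choices, rank guarantee $k$ requires $T\ge m/2-1$.

In both constructions below, write $F_i(y)=|y|^2-2q^i\cdot y$. This function orders the points by distance from $q^i$.

**The plane.** Put $M=16$ and $x_0=0$. For $1\le i,j\le m$, put
$$x_j=M^j(1,\ j/m),\qquad q^i=M^i\big((3-4i)/2,\ 2m\big).$$
With $c_j=1+(j/m)^2\in[1,2]$, we have $F_i(x_0)=0$ and
$$F_i(x_j)=c_jM^{2j}-\big(3+4(j-i)\big)M^{i+j}.$$

- For $j=i$, this is at most $-M^{2i}$.
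- For $j=i-t$ with $t\ge1$, it is $c_jM^{2j}+(4t-3)M^{2i-t}$. This is positive, increasing in $j$, and less than $M^{2i}$.
- For $j=i+t$ with $t\ge1$, it lies in $[M^{2j}/2,\,2M^{2j}]$, since $(3+4t)/M^t\le7/16$.

Thus $x_i$ comes first, and the other points follow by index. Consecutive values differ by at least $1$.

Replace each $x_j$ by a block of at least $\lfloor n/(m+1)\rfloor$ points $x_j+(t\tau/n,0)$, $t=0,1,\dots$, using $n$ points in total. A sufficiently small $\tau=2^{-O(m)}$ preserves the order of the blocks. Each query has a negative first coordinate, so each block is always ordered by $t$. The spread is $n2^{O(m)}$. This proves the first assertion of Theorem 7.

For the second assertion, the upper bound follows from Theorem 5 or a linear scan. If $\Delta\ge n^2$, use the construction with $m=\min\{n-1,\lfloor c\log\Delta\rfloor\}$ for a small constant $c>0$. If $n\le\Delta<n^2$, use $n$ equally spaced collinear points, where distinguishing the $n$ possible answers takes $\Omega(\log n)=\Omega(\log\Delta)$ comparisons.

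**Three dimensions.** Divide $\{1,\dots,n\}$ into $m=\lfloor n/k\rfloor$ consecutive blocks of at least $k$ indices each. Put $M=20n^2$, and choose $\eta>0$ with $\eta^2(M^{2m}+M^{4m})<1/4$. For $t$ in block $j$, and for $1\le i\le m$, define
$$x_t=(t,\ \eta M^j,\ \eta M^{2j}),\qquad q^i=\Big(0,\ \frac{2n^2}{\eta M^i},\ -\frac{n^2}{\eta M^{2i}}\Big).$$
The spread is at most $n$. With $w=M^{j-i}$,
$$F_i(x_t)=t^2+\eta^2(M^{2j}+M^{4j})+n^2(2w^2-4w).$$

- For $j=i$, this is at most $n^2+1/4-2n^2<0$.
- For $j<i$, it differs from $t^2$ by less than $1/4$.
- For $j>i$, the last two terms are positive and increase with $j$.

Hence block $i$ comes first, and all other points follow in order of $t$. This proves Theorem 8 for $d=3$, and therefore for all $d\ge3$. ∎
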